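# FULL-NEWTON STEP INTERIOR-POINT ALGORITHMS WITH A PRESCRIBED UPDATE PARAMETER: NON-CONVEX KERNELS CAN BEAT CONVEX ONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illés, Rigó and Török introduced a class of algebraic equivalent transformation (AET) functions, some of which have a non-convex kernel. For this class they analysed a full-Newton step algorithm for $P_*(\kappa)$-linear complementarity problems with a small update parameter $\theta$. We prescribe $\theta$ and ask for the best function among those covered by their analysis. Let $K=(1+4\kappa)n$, and suppose that the duality gap has to be reduced by the factor $e^L$. For every $\theta\in[1/K,1)$, for instance $\theta=0.999$, we construct a function with non-convex kernel, depending on $\theta$ and $K$, for which the algorithm needs at most $4KL+2$ iterations. Our lower bounds assume that $n$ is large, $\kappa\le2^{n/3}$, $L\ge\log K$ and $\theta\ge C/\sqrt K$, where $C$ is an absolute constant. If $L\le\min\{1/\theta,n\}$, then every function with convex kernel loses feasibility or needs $\Omega(KL^2)$ iterations on some problem. Among order-preserving functions, which include the five examples of Illés et al., the optimal complexity is $\Theta(KL)$. It becomes $\Theta(KL\min\{L,1/\theta\})$ if the kernel has to be convex, provided that $\min\{L,1/\theta\}\le n$.

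**JEL code:** C61

**Keywords.** Interior-point algorithm; $P_*(\kappa)$-linear complementarity problem; AET function; non-convex kernel function; complexity lower bound

## 1. Introduction

Linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices generalize linear and convex quadratic programming. Kojima et al. [8] showed that interior-point algorithms (IPAs) solve them in time polynomial in the input size and in $\kappa$. The classical bound for reducing the duality gap by a constant factor is $\mathcal O((1+\kappa)\sqrt n)$ iterations. Recently, Ma, Végh and Vladu [11] improved it to $\mathcal O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$.

Two techniques are widely used for producing search directions. The first starts from a kernel function, which is required to be convex, see Peng et al. [14], Bai et al. [2] and Lešaja and Roos [10]. The second is the algebraic equivalent transformation (AET) technique of Darvay [3]. Every AET function determines a kernel, but this kernel need not be convex. Karimi et al. [7] observed this for the logarithm. Illés, Rigó and Török [5] gave a unified analysis for a class of AET functions and emphasized that its member $t^2-t+\sqrt t$ has a non-convex kernel. Lee and Yun [9] extended the analysis to infeasible IPAs. In [5] and [9] every fixed member of the class receives the same order of complexity, so these results do not show whether anything is gained by giving up convexity.

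The algorithm of [5] takes one full-Newton step and then multiplies the barrier parameter by $1-\theta$. The function is chosen first, and it determines a value of $\theta$ of order $1/((1+\kappa)\sqrt n)$. The experiments in [5] use $\theta=0.999$, in a variant with step lengths. This suggests reversing the order of the two choices. *If $\theta$ is prescribed and all steps are full, how fast can the algorithm be with the best function of the class, and does this function need a non-convex kernel?*

The purpose of this paper is to answer this question. Put $K=(1+4\kappa)n$, and let $e^L$ be the required reduction of the gap. We show that for every $\theta\in[1/K,1)$ some function of the class needs at most $4KL+2$ iterations. Its kernel is not convex. With a convex kernel we obtain $\mathcal O(KL\min\{L,1/\theta\})$ iterations for $L\ge1$.

We then prove lower bounds for the functions covered by the complexity theorem of [5]. They hold for large $n$, $\kappa\le2^{n/3}$, $L\ge\log K$ and $\theta\ge C/\sqrt K$. If $L\le\min\{1/\theta,n\}$, then every convex kernel is worse than our non-convex one by a factor of order $L$. For the order-preserving functions of Definition 2.2, the first upper bound is optimal for all such $L$, and so is the second if $\min\{L,1/\theta\}\le n$. Table 1 shows the outcome for monotone problems.

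| update parameter | best function | best function with convex kernel |
|---|---|---|
| $\theta\le 1/(150\sqrt n)$ | $\Theta(L/\theta)$ | $\Theta(L/\theta)$ |
| $C/\sqrt n\le\theta<1$ | $\Theta(nL)$ | $\Theta(nL\min\{L,1/\theta\})$ |

TABLE 1. Optimal worst-case complexity over order-preserving functions for $\kappa=0$, large $n$ and $L\ge\log n$. The upper bounds in the first row follow from [5].

To our knowledge, this is the first proof that a non-convex kernel can give an IPA a better order of complexity than all convex kernels of the same class. The results concern one algorithm outside its short-step range. They do not improve the bound of [11] for the problem itself.

Some of our tools have predecessors. Damping the components which lie above the target is an idea of Ai and Zhang [1]. Our $\mathcal O(KL^2)$ bound is essentially the argument of Monteiro, Adler and Resende [12] for primal-dual affine scaling. Jansen, Roos and Terlaky [6] obtained $\mathcal O(nL)$ with a different, normalized affine scaling direction. The test problems use repeated folding, as do Murty's triangular LCPs [13] and Telgarsky's networks [15]. Forcing a central path to oscillate by means of many repeated constraints goes back to Deza, Nematollahi and Terlaky [4].

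Section 2 describes the algorithm and a single Newton step. Section 3 contains the new functions and their complexity analysis. The lower bounds are proved in Section 4, and Section 5 lists the questions that remain open.

## 2. Full-Newton step algorithms with a prescribed update parameter

### 2.1. Linear complementarity problems and the AET technique

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for $\mathbf x,\mathbf s\ge\mathbf 0$ with $\mathbf s=M\mathbf x+\mathbf q$ and $\mathbf{xs}=\mathbf 0$. Operations on vectors are componentwise, $\mathbf e$ is the all-one vector, and $e$ is Euler's number. A pair with $\mathbf s=M\mathbf x+\mathbf q$ and $\mathbf x,\mathbf s>\mathbf 0$ is *strictly feasible*. We assume that $M$ is a $P_*(\kappa)$-matrix, that is,
$$(1+4\kappa)\sum_{i:\,x_i(M\mathbf x)_i>0}x_i(M\mathbf x)_i+\sum_{i:\,x_i(M\mathbf x)_i<0}x_i(M\mathbf x)_i\ \ge\ 0\qquad\text{for all }\mathbf x\in\mathbb R^n .$$

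Let $0\le\xi<1$, and let $\varphi:(\xi^2,\infty)\to\mathbb R$ be continuously differentiable with $\varphi'>0$. Put
$$f(v)=\frac{\varphi(1)-\varphi(v^2)}{v\varphi'(v^2)},\qquad \mathbf v=\sqrt{\frac{\mathbf{xs}}{\mu}},\qquad \mathbf d_x=\frac{\mathbf v\Delta\mathbf x}{\mathbf x},\qquad \mathbf d_s=\frac{\mathbf v\Delta\mathbf s}{\mathbf s}.$$
The Newton direction for $\varphi(\mathbf{xs}/\mu)=\varphi(\mathbf e)$ is determined by
$$\Delta\mathbf s=M\Delta\mathbf x,\qquad \mathbf d_x+\mathbf d_s=f(\mathbf v).\tag{2.1}$$
This system has a unique solution, which satisfies (see [8] and [5, (3.6)])
$$\|\mathbf d_x-\mathbf d_s\|^2\le(1+4\kappa)\|f(\mathbf v)\|^2 .\tag{2.2}$$
The proximity measure is $\delta=\|f(\mathbf v)\|/2$. The *kernel* of $\varphi$ is the function $\psi$ with $\psi(1)=0$ and $\psi'=-f$.

### 2.2. The class of AET functions

**Definition 2.1.** (Illés et al. [5]) The function $\varphi$ belongs to the class $\mathcal A$ if there are positive constants $c_1\le5/2$, $c_2$ and $c_3$ such that, for all $v>\xi$,

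- AET1. $|f(v)|\le2c_1|1-v^2|$;
- AET2. $4|1-v^2-vf(v)|\le c_2f(v)^2$;
- AET3. $-c_3f(v)^2\le4(1-v^2-vf(v))\le f(v)^2$.

We have added the restriction $c_1\le5/2$. It holds whenever the complexity theorem of [5] applies, because that theorem requires $c_1<\frac{100c_2-4}{41c_2+50}$.

**Definition 2.2.** A function $\varphi\in\mathcal A$ is *order-preserving* if $v+f(v)/2$ is nondecreasing on $[1,\infty)$. It has a *convex kernel* if $\psi$ is convex on $[1,\infty)$.

**Remark 2.1.** The map $v\mapsto v+f(v)/2$ is the Newton map of $G(v)=\varphi(v^2)-\varphi(1)$. If $\varphi$ is twice differentiable, its derivative is $GG''/(G')^2$. In this case $\varphi$ is order-preserving exactly when $\varphi(v^2)$ is convex for $v\ge1$. This holds for all five examples of [5], namely $t$, $\sqrt t$, $t-\sqrt t$, $t^2-t+\sqrt t$ and $t^2+\sqrt t$.

### 2.3. The algorithm

We study the algorithm of [5] without modification.

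---

**Algorithm 2.1.** The input consists of $\varphi\in\mathcal A$, $\theta\in(0,1)$, $\varepsilon>0$, $\tau>0$ and a strictly feasible pair $(\mathbf x^0,\mathbf s^0)$ which satisfies $\delta\le\tau$ for $\mu^0=(\mathbf x^0)^T\mathbf s^0/n$.

For $k=0,1,\dots$, while $(\mathbf x^k)^T\mathbf s^k>\varepsilon$:

1. solve (2.1) at $(\mathbf x^k,\mathbf s^k,\mu^k)$;
2. set $\mathbf x^{k+1}=\mathbf x^k+\Delta\mathbf x$ and $\mathbf s^{k+1}=\mathbf s^k+\Delta\mathbf s$;
3. set $\mu^{k+1}=(1-\theta)\mu^k$.

---

Throughout the paper,
$$K=(1+4\kappa)n,\qquad L=\log\frac{n\mu^0}{\varepsilon},\qquad\gamma=-\tfrac12\log(1-\theta).$$
We have $\gamma\ge\theta/2$, and $\gamma\le\theta$ if $\theta\le1/2$.

**Definition 2.3.** For given $n,\kappa,\theta$ and $L$, let $N(\varphi)$ be the supremum of the number of iterations over all $P_*(\kappa)$-LCPs of size $n$ and all starting points with $\mathbf x^0\mathbf s^0=\mu^0\mathbf e$. We put $N(\varphi)=\infty$ if in one of these runs an iterate is not strictly feasible or $\varphi$ is evaluated outside its domain.

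Restricting the start to the central path strengthens the lower bounds. The upper bounds will be proved for a positive $\tau$.

### 2.4. One step in logarithmic coordinates

We have the identity
$$4(1-v^2-vf)=f^2-4\big((v+f/2)^2-1\big).\tag{2.3}$$
Thus AET3 gives $|v+f(v)/2|\ge1$. Since $f$ is continuous and $f(1)=0$, it follows that $v+f(v)/2\ge1$. Therefore we can define
$$\rho(y)=-\log\Big(1+\frac{f(e^y)}{2e^y}\Big),\qquad F(y)=y+\gamma-\rho(y),$$
and $0\le\rho(y)\le y$ holds for $y\ge0$. The function $\varphi$ is order-preserving if and only if $F$ is nondecreasing on $[0,\infty)$.

For a fixed coordinate, whose index we omit, we write
$$w=xs,\qquad y=\log v,\qquad\sigma=\frac{d_x-d_s}{2v+f(v)} .$$
The next lemma collects the properties of one iteration. The superscript $+$ refers to the values after the step and the update of $\mu$.

**Lemma 2.1.** *Let $\varphi\in\mathcal A$. In every coordinate we have*
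$$x^+=xe^{-\rho(y)}(1+\sigma),\qquad s^+=se^{-\rho(y)}(1-\sigma).\tag{2.4}$$
*Hence the step is strictly feasible if and only if $|\sigma|<1$ in all coordinates. In this case the following statements hold.*

*(i) $y^+=F(y)-\eta$, where $\eta=-\frac12\log(1-\sigma^2)\ge\sigma^2/2$.*

*(ii) If $y<0$, then $y^+\le1+\gamma$.*

*(iii) Along the whole step, $\sqrt{xs}$ is at most $\max\{\sqrt w,\,e\sqrt\mu\}$.*

*(iv) If $(x-s)(x^+-s^+)\le0$, then $|x^+-s^+|\le2\sqrt w+5\sqrt\mu$.*

*Proof.* We have $v+d_x=(v+f/2)(1+\sigma)$ and $v+d_s=(v+f/2)(1-\sigma)$. This gives (2.4) and (i).

If $v<1$, then AET1 yields $v+f/2\le v+\frac52(1-v^2)\le2.6<e$, which proves (ii). After a fraction $t$ of the step, the product is $\mu(v+td_x)(v+td_s)\le\mu(v+tf/2)^2$. Since $f\le0$ for $v\ge1$, we obtain (iii).

In (iv) we may assume by symmetry that $x\le s$ and $x^+\ge s^+$. Then $x/v\le\sqrt\mu$. Using $v+d_s>0$ and $f\le5$, we get
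$$x^+-s^+<\frac xv(v+d_x)<\sqrt\mu\,(2v+f)\le2\sqrt w+5\sqrt\mu .\qquad\square$$

## 3. New AET functions and their complexity analysis

If $\theta$ is large, the iterates cannot keep up with $\mu$, and the variables $y$ grow by almost $\gamma$ in each iteration. We choose $\rho$ periodic, with a period that divides this growth. A coordinate whose product has become too small then meets smaller values of $\rho$, which allows the other coordinates to catch up with it.

Let $\theta\in[1/K,1)$, $0<\alpha\le1/(8K)$ and $0\le\beta\le1/2$. Then $\gamma\ge4\alpha$. Define
$$P=\frac{\gamma-\alpha}{\lceil\gamma-\alpha\rceil},\qquad \rho_0(y)=\alpha\Big(1-\beta\sin^2\frac{\pi(y-\gamma)}P\Big),\qquad\rho(y)=\min\{y,\rho_0(y)\}.\tag{3.1}$$
We have $3\alpha\le3\theta/8\le P\le\min\{1,\gamma\}$ and $\alpha/2\le\rho_0\le\alpha$. With $v_0=e^{\alpha/2}$, put
$$\varphi_{\alpha,\beta}(v^2)=\begin{cases}v,&0<v\le v_0,\\[1mm] 1+(v_0-1)\exp\displaystyle\int_{v_0}^v\frac{dt}{t\,(1-e^{-\rho(\log t)})},&v>v_0 .\end{cases}$$
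This function is continuously differentiable and has a positive derivative. Differentiation gives $f(v)=-2v(1-e^{-\rho(\log v)})$, so (3.1) agrees with the notation of Subsection 2.4.

The first lemma places these functions in the class.

**Lemma 3.1.** *The function $\varphi_{\alpha,\beta}$ belongs to $\mathcal A$ with $\xi=0$, $c_1=1$ and $c_2=c_3=4/\alpha^2$, and $F$ is nondecreasing on $\mathbb R$. The kernel is convex on $(0,\infty)$ if $\beta\le\theta/10$. It is not convex on $[1,\infty)$ if $\beta=1/2$.*

*Proof.* We have $\rho(y)=y$ for $y\le0$ and $0\le\rho(y)\le y$ for $y\ge0$. Hence $|f(v)|\le2|1-v|$ and $v+f/2\ge1$. This gives AET1 and, by (2.3), the right-hand inequality of AET3.

If $\rho(y)=y$, then $v+f/2=1$. Otherwise $\rho(y)\ge\alpha/2$, and
$$\frac{4(v+f/2)^2}{f^2}=\frac1{(e^{\rho}-1)^2}\le\frac4{\alpha^2}.$$
In both cases (2.3) gives AET2 and the rest of AET3.

Since $|\rho_0'|\le\pi\alpha\beta/P<1$, the function $F(y)=\gamma+\max\{0,y-\rho_0(y)\}$ is nondecreasing.

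Finally, $\psi'(v)$ is the minimum of $2(v-1)$ and $2v(1-e^{-\rho_0(\log v)})$. The derivative of the second expression has the sign of $e^{\rho_0}-1+\rho_0'$. If $\beta\le\theta/10$, then $|\rho_0'|\le\frac{8\pi}{30}\alpha<0.9\alpha\le\rho_0$, so $\psi'$ is increasing. If $\beta=1/2$, then $\rho_0'$ takes the value $-\pi\alpha/(2P)<-1.5\alpha$ in every period, whereas $e^{\rho_0}-1<1.1\alpha$. $\square$

These constants also satisfy the conditions on $c_1,c_2,c_3$ in [5, Theorem 3.1]. In the following lemma we bound the loss $\eta$.

**Lemma 3.2.** *Let $\varphi=\varphi_{\alpha,\beta}$. Suppose that all $y_i$ lie in a subinterval of $[-\alpha/2,\infty)$ of length $1/2$. Then the full-Newton step is strictly feasible, and $\eta_i\le4K\alpha^2\le\alpha/2$ for all $i$.*

*Proof.* For all $i$ and $j$ we have $|f(v_j)|\le2\alpha v_j\le2\alpha e^{1/2}v_i$ and $2v_i+f(v_i)\ge2v_ie^{-\alpha}$. By (2.2),
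$$\sigma_i^2\le e^{1+2\alpha}K\alpha^2\le4K\alpha^2\le\alpha/2\le1/16 .$$
In this range $\eta_i\le\sigma_i^2$. $\square$

**Theorem 3.1.** *Let $\theta\in[1/K,1)$, $L\ge1$ and $\tau=\alpha/4$. For each choice below, Algorithm 2.1 with the order-preserving function $\varphi_{\alpha,\beta}$ keeps its iterates strictly feasible and stops within the stated number of iterations.*

| | $\alpha$ | $\beta$ | kernel | iterations |
|---|---|---|---|---|
| (a) | $1/(8K)$ | $1/2$ | non-convex | $4KL+2$ |
| (b) | $\theta/(40K)$ | $\theta/10$ | convex | $20KL/\theta+2$ |
| (c) | $1/(8KL)$ | $0$ | convex | $4KL^2+2$ |

*Proof.* If $y_i^0>\alpha/2$, then $|f(v_i^0)|/2\ge e^{\alpha/2}-1>\tau$, which is excluded. Hence $\rho(y^0_i)=y_i^0$ and $|v_i^0-1|\le\alpha/4$, so $|y_i^0|\le\alpha/2$. Lemmas 2.1 and 3.2 give $\gamma-4K\alpha^2\le y_i^1\le\gamma$. Put $U_k=\gamma+(k-1)(\gamma-\alpha)$.

In cases (a) and (b) we have $4K\alpha^2=\alpha\beta$. We claim that
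$$U_k-P/2\le y_i^k\le U_k\qquad(k\ge1).\tag{3.2}$$
This holds for $k=1$. Since $U_k-\gamma$ is an integer multiple of $P$, we get from (3.1)
$$F(U_k)=U_{k+1},\qquad F(U_k-P/2)\ge U_{k+1}-P/2+\alpha\beta .$$
If (3.2) holds for $k$, then Lemma 3.2 shows that the step is strictly feasible and $0\le\eta_i\le\alpha\beta$. The monotonicity of $F$ now gives (3.2) for $k+1$.

In case (c) we have
$$U_k-4K\alpha^2k\le y_i^k\le U_k\qquad\text{for }1\le k\le2+L/(2\alpha).$$
Indeed, these intervals have length at most $3/8$. They lie in $[\alpha,\infty)$, where $\rho=\alpha$. So Lemma 3.2 applies inductively.

In all cases,
$$(\mathbf x^k)^T\mathbf s^k\le n\mu^0e^{-2\gamma k+2U_k}=n\mu^0e^{-2\alpha(k-1)} .$$
This is at most $\varepsilon$ for $k=1+\lceil L/(2\alpha)\rceil$. $\square$

The functions in (a) and (b) do not depend on the accuracy.

## 4. Lower bounds

In this section $\varphi\in\mathcal A$, $n\ge2$, $L\ge3$ and $\mu^0=1$. We assume that $N(\varphi)<\infty$, since otherwise every lower bound holds. The superscript $k$ denotes the iteration.

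### 4.1. Test problems

A *clock coordinate* is a coordinate whose equation is $s_i=x_i$. For such a coordinate $\sigma=0$. Hence $y^k=Y_k$ and $x^k=s^k=V_k$, where
$$Y_0=0,\qquad Y_{k+1}=F(Y_k),\qquad D_k=\sum_{j<k}\rho(Y_j)=k\gamma-Y_k,\qquad V_k=e^{-D_k}.$$
These sequences depend only on $\varphi$ and $\theta$. We have $Y_k\ge\gamma$ for $k\ge1$, the sequence $D_k$ is nondecreasing, and $\sqrt{\mu^k}=V_ke^{-Y_k}\le V_k$.

A *test problem* is a $P_*(\kappa)$-LCP of size $n$ whose first $m\ge n/2$ coordinates are clock coordinates, started at $\mathbf x^0\mathbf s^0=\mathbf e$. While $D_k\le L/3$, its gap is at least $\frac n2e^{-2L/3}>\varepsilon$. Therefore there is a largest index $k_*$ with $D_{k_*}\le L/3$, and $N(\varphi)>k_*$. On every test problem the iterates $0,\dots,k_*+1$ are strictly feasible.

We put
$$z_0=\frac{\sqrt K}m\sum_{i\le m}x_i .$$
Then $z_0^k=\sqrt K\,V_k$. For every direction $\Delta\mathbf x$, the Cauchy–Schwarz inequality gives
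$$(\Delta z_0)^2\le2(1+4\kappa)\sum_{i\le m}(\Delta x_i)^2 .\tag{4.1}$$

The other coordinates of our problems will be *folds*. The equation of a fold prescribes its *input* $u=x-s$ as an affine function of the preceding coordinates. Its *output* is
$$z=x+s=\sqrt{u^2+4w}.$$
The resulting matrix $M$ is lower triangular with unit diagonal. The starting point exists, since it can be computed coordinate by coordinate. For every direction with $\Delta\mathbf s=M\Delta\mathbf x$, a fold satisfies $4\Delta x\Delta s=(\Delta z)^2-(\Delta u)^2$. By (4.1), $M$ is a $P_*(\kappa)$-matrix if all such directions satisfy
$$\sum_{\text{folds}}\big((\Delta z)^2-(\Delta u)^2\big)\ge-2(\Delta z_0)^2 .\tag{4.2}$$

For $b\ge1$, we call an index $k\le k_*$ *$b$-dominated* if $\sqrt{w^k}\le bV_k$ in every coordinate of every test problem. Equivalently, $y^k\le Y_k+\log b$. Lemma 2.1(iii) gives $\sqrt{w^k}\le e$, so
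$$\text{every }k\le k_*\text{ is }e^{1+D_k}\text{-dominated.}\tag{4.3}$$

The first lemma bounds a single step of the clock.

**Lemma 4.1.** *If $k$ is $b$-dominated, then $1-e^{-\rho(Y_k)}\le7b/\sqrt K$. If also $\sqrt K\ge14b$, then $\rho(Y_k)\le14b/\sqrt K$.*

*Proof.* Take $n-1$ clock coordinates and one fold with input $u=z_0-\sqrt K\,V_k$. Condition (4.2) holds and $u^k=0$. By Lemma 2.1(iv),
$$\sqrt K\,(V_k-V_{k+1})=|u^{k+1}|\le(2b+5)V_k .\qquad\square$$

**Remark 4.1.** The index $1$ is $1$-dominated. Thus, for fixed $\varphi$ and $\theta$, we have $N(\varphi)=\infty$ for all large $n$. In particular, the functions of Theorem 3.1 have to depend on $K$.

From now on we fix $b=e^{204}$ and assume that
$$n\ge C,\qquad\kappa\le2^{n/3},\qquad\theta\ge C/\sqrt K,\qquad L\ge\log K,\tag{4.4}$$
where $C$ is a sufficiently large absolute constant. We make no attempt to optimize constants. By Lemma 4.1, every $b$-dominated index satisfies
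$$\rho(Y_k)\le14b/\sqrt K\le\min\{\gamma/32,\ 1/100\}.\tag{4.5}$$

### 4.2. Comparison with the clock

The next lemma is the only place where convexity is used. It says that, while $D_k$ grows by $\mathcal O(1/\gamma)$, a convex kernel cannot make up for the losses $\eta$.

**Lemma 4.2.** *Let the kernel be convex and let $\gamma\le1$. Let $j\le k\le k_*$ and $a\ge0$. Consider a coordinate of a test problem with $y^j\le Y_j+a$. Suppose that $y^i\ge0$ and $\rho(Y_i)\le\gamma/32$ for $j\le i<k$. Then*
$$y^k-Y_k\le4a+200\gamma(1+D_k-D_j)-\frac14\sum_{j\le i<k}\eta^i .$$

*Proof.* Let $g(y)=\min\{\rho(y),\gamma/32\}$ for $y\ge0$, and let $g(y)=0$ for $y<0$. Convexity means that $e^y(1-e^{-\rho(y)})$ is nondecreasing on $[0,\infty)$. The function $-r^{-2}\log(1-r)$ is decreasing on $(0,1/2]$. So for $y,t\ge0$ we get
$$\rho(y+t)\ge-\log\big(1-e^{-t}(1-e^{-g(y)})\big)\ge e^{-2t}g(y).$$
Consequently $e^{2y}g(y)$ is nondecreasing on $\mathbb R$. The function $g_1(y)=g(y)+2\int_0^yg$ is nondecreasing as well, because $dg_1=e^{-2y}\,d(e^{2y}g)$. Define
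$$A(y)=\int_0^y\frac{dt}{\gamma-g(t)},\qquad Q(y)=\frac4{\gamma^2}\int_{y-\gamma/2}^{y+\gamma}g_1(t)\,dt,\qquad\Phi=A-Q .$$
We have $0\le Q'\le\frac4{\gamma^2}\cdot\frac\gamma{32}(1+3\gamma)\le\frac1{2\gamma}$. Hence
$$\frac1{2\gamma}\le\Phi'\le\frac2\gamma.\tag{4.6}$$

Put $\tilde y=y+\gamma-g(y)$. The number $A(\tilde y)-A(y)-1$ is the mean value of $(g(t)-g(y))/(\gamma-g(t))$ over $t\in[y,\tilde y]$. On this interval,
$$-2\gamma g(y)\le g(t)-g(y)\le g_1(y+\gamma)-g_1(y).$$
Therefore
$$-4g(y)\le A(\tilde y)-A(y)-1\le\frac2\gamma\big(g_1(y+\gamma)-g_1(y)\big)\le Q(y+\gamma/2)-Q(y).\tag{4.7}$$
Since $\tilde y\ge y+\gamma/2$, we obtain $\Phi(\tilde y)\le\Phi(y)+1$. The given coordinate satisfies $y^{i+1}\le\tilde y^i-\eta^i$. By (4.6),
$$\Phi(y^k)\le\Phi(y^j)+(k-j)-\frac1{2\gamma}\sum_{j\le i<k}\eta^i.\tag{4.8}$$

For the clock we have $Y_{i+1}=\tilde Y_i$. Write $D=D_k-D_j$. The first inequality in (4.7) gives $A(Y_k)-A(Y_j)\ge k-j-4D$. Moreover, $\int_{Y_i}^{Y_{i+1}}g\le\gamma e^2g(Y_{i+1})$, so
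$$Q(Y_k)-Q(Y_j)\le\frac6\gamma\big(g_1(Y_k+\gamma)-g_1(Y_j-\gamma/2)\big)\le\frac6\gamma\Big(\frac\gamma8+2\gamma e^2\Big(D+\frac1{32}\Big)\Big).$$
Thus $\Phi(Y_k)\ge\Phi(Y_j)+(k-j)-100(1+D)$. Together with (4.6) and (4.8) this yields
$$\gamma\big(\Phi(y^k)-\Phi(Y_k)\big)\le2a+100\gamma(1+D)-\frac12\sum_{j\le i<k}\eta^i .$$
By (4.6), $y^k-Y_k$ is at most twice the left-hand side if that side is nonnegative, and at most half of it otherwise. The statement follows in both cases. $\square$

We can now show that no product becomes much larger than that of the clock.

**Lemma 4.3.** *Suppose that $\varphi$ is order-preserving, or that its kernel is convex and $L\le1/\theta$. Then every $k\le k_*$ is $b$-dominated.*

*Proof.* First let $\varphi$ be order-preserving. Since $Y_1>Y_0$, the sequence $Y_k$ is nondecreasing. Put $l=\lfloor3/\gamma\rfloor\le6\sqrt K/C$. By (4.3) and (4.5), we have $\rho(Y_i)\le14b/\sqrt K$ as long as $D_i\le1$. For large $C$ this gives $D_{l+2}\le1$, and hence $Y_{l+2}\ge\gamma+2$.

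We prove by induction that $y^k\le Y_{k+l}$ in every coordinate. This is clear for $k=0$. If $y^k\ge0$, then $y^{k+1}\le F(y^k)\le Y_{k+l+1}$. If $y^k<0$, then $k\ge1$, and Lemma 2.1(ii) gives $y^{k+1}\le1+\gamma\le Y_{k+l+1}$. It remains to note that $Y_{k+l}\le Y_k+l\gamma\le Y_k+3$.

Now let the kernel be convex and $L\le1/\theta$. Then $\gamma\le1/L$, so $\gamma(1+D_k)\le1$ for $k\le k_*$. Assume that all indices smaller than $k$ are $b$-dominated, and fix a coordinate. Let $j\le k$ be the smallest index such that $y^i\ge0$ for $j\le i<k$. Either $j=0$ or $y^{j-1}<0$, and in both cases $y^j\le Y_j+1$. By (4.5) and Lemma 4.2, $y^k-Y_k\le204$. $\square$

### 4.3. An oscillating coordinate

Let $J$ be an integer with $2\le J\le n/(128b^2)$. An interval $[k',k'']\subseteq[0,k_*]$ with integer endpoints is called a *$J$-block* if

- $k''$ is the first index with $D_{k''}-D_{k'}\ge(J-1)\log9$;
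- every index $k$ of the interval is $b$-dominated and satisfies $Y_k\ge4\log K$.

By (4.5), a $J$-block satisfies $D_{k''}-D_{k'}\le3(J-1)$. The following lemma produces a test problem in which $x-s$ changes sign many times during a given block.

**Lemma 4.4.** *Let $[k',k'']$ be a $J$-block with $T=k''-k'\le K^3$. There are a test problem, a number $R\ge J\sqrt K/(1280b)$ and indices $k'\le k_0<\dots<k_R\le k''$ such that the input $u$ of the last coordinate has the following properties.*

*(i) The numbers $u^{k_r}$ alternate in sign, $|u^{k_r}|\ge12bV_{k_r}$, and $V_{k_{r+1}}\ge V_{k_r}/10$.*

*(ii) $|u^k|\ge V_k/K^3$ for every index $k$ of the block.*

*Proof. Construction.* Put $\omega=4b/\sqrt K$, and let $d$ be the largest integer with $2^{-d-3}\ge5\omega$. By (4.4) we have $2\le d\le\frac12\log_2K\le n/4$. Moreover, $2^{d-1}>\sqrt K/(640b)$. Define
$$a_1=\frac14,\qquad a_{j+1}=(1-2^{-j})\frac{a_j-\omega}2 .$$
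Then $a_{j+1}+\omega\ge(1-2^{-j})(a_j+\omega)/2$. Since $\prod_{j\ge1}(1-2^{-j})>1/4$, we get $a_j+\omega\ge2^{-j-3}$. Hence
$$4\omega\le a_j\le2^{-j-1}\qquad(1\le j\le d).$$
Let $h_0=0$ and $h_j=2\cdot9^{j-J}\sqrt K\,V_{k'}$ for $1\le j\le J$. We take $m=n-J-d\ge n/2$ clock coordinates and $J+d$ folds. Their inputs $u_j$ and outputs $z_j$ are linked by
$$\begin{aligned}u_j&=z_{j-1}-h_{j-1}-h_j&&(1\le j\le J),\\ u_{J+1}&=z_J-h_J,\\ u_{J+j+1}&=(1-2^{-j})\Big(z_{J+j}-\frac{a_j+\omega}2\,z_0\Big)&&(1\le j<d).\end{aligned}$$
From the last input we also subtract $\zeta z_0$, where $\zeta\in[0,\omega]$ will be chosen at the end.

*The $P_*(\kappa)$ property.* For $j\le J+1$ we have $\Delta u_j=\Delta z_{j-1}$. In $u_{J+j+1}$ the coefficient of $z_0$, including $\zeta$, has absolute value at most $a_j$. By the convexity of the square,
$$(\Delta u_{J+j+1})^2\le(\Delta z_{J+j})^2+2^ja_j^2(\Delta z_0)^2 .$$
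Since $\sum_j2^ja_j^2\le1/4$, the sum in (4.2) is at least $-\frac54(\Delta z_0)^2$. So we have a test problem for every $\zeta$.

*The first $J$ folds.* Interpolate the iterates linearly over the real interval $[k',k'']$. Lemma 2.1(iii), domination and (4.5) show that, in every coordinate and at all times,
$$2\sqrt w\le\omega z_0 .\tag{4.9}$$
For each $i=1,\dots,J$ there is a time at which $z_0=h_i/2$. Fix such a time and put $G_j=z_j-h_j$. Then $u_j=G_{j-1}-h_j$ for $j\le J$, and $u_{J+1}=G_J$.

We compare $G_j$ with the sequence given by $\bar G_0=z_0$ and $\bar G_j=|\bar G_{j-1}-h_j|-h_j$. Since $2\sum_{j<i}h_j\le z_0/2$, we have
$$\bar G_j=z_0-2(h_1+\dots+h_j)\in[z_0/2,z_0]\quad(j<i),\qquad\bar G_j=-\bar G_{j-1}\quad(j\ge i).$$
In particular, $|\bar G_{j-1}-h_j|\ge z_0/2$ for all $j$.

If $|G_{j-1}-\bar G_{j-1}|\le z_0/4$, then $|u_j|\ge z_0/4$, and (4.9) gives
$$0\le z_j-|u_j|\le\frac{2w}{|u_j|}\le2\omega^2z_0 .$$
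As $2J\omega^2\le1/4$, induction yields $|G_j-\bar G_j|\le2j\omega^2z_0\le z_0/4$ for all $j\le J$. Thus, at the $J$ chosen times, $u_{J+1}/z_0$ is alternately at least $a_1$ and at most $-a_1$.

*The remaining folds.* Suppose that $u_{J+j}/z_0$ is alternately at least $a_j$ and at most $-a_j$ at certain times. At these times $z_{J+j}\ge a_jz_0$. Between two consecutive ones $u_{J+j}$ has a zero, where $z_{J+j}\le\omega z_0$ by (4.9). After inserting these zeros, we see that $u_{J+j+1}/z_0$, apart from the term $\zeta$, is alternately at least $a_{j+1}$ and at most $-a_{j+1}$.

In the end we have $R=(J-1)2^{d-1}\ge J\sqrt K/(1280b)$ and times $t_0<\dots<t_R$. At these times $u=u_{J+d}$ alternates in sign and $|u|\ge3\omega z_0$. Between consecutive times, $z_0$ decreases by a factor of at most $9$.

The functions $\pm u-3\omega z_0$ are affine between iterates. Hence the inequality which holds at $t_r$ remains valid on the whole segment from $t_r$ to an adjacent integer $k_r$. Consecutive segments are disjoint, so $k_r<k_{r+1}$. Together with (4.5) this proves (i).

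*The choice of $\zeta$.* The Newton system is triangular, and $\zeta$ occurs only in its last row. Therefore $u^k/z_0^k+\zeta$ does not depend on $\zeta$. The condition $|u^k/z_0^k|<\omega/(4(T+1))$ excludes an interval of length $\omega/(2(T+1))$ for each of the $T+1$ indices. For any remaining $\zeta\in[0,\omega]$ we have $|u^k|\ge bV_k/(T+1)\ge V_k/K^3$. $\square$

Every change of sign causes a loss, and the accumulated loss makes the next change more expensive. This leads to a bound that is quadratic in $R$.

**Lemma 4.5.** *Let $[k',k'']$ be a $J$-block. Suppose that $J=2$, or that the kernel is convex and $J\le1/\theta$. Then $k''-k'\ge c_0KJ^2$, where $c_0>0$ is an absolute constant.*

*Proof.* Since $KJ^2\le K^3$, we may assume that $T=k''-k'\le K^3$. Consider the last coordinate of the problem in Lemma 4.4.

We first show that $y^i\ge0$ for $k_0\le i\le k_{R-1}$. Suppose that $y^i<0$. By Lemma 2.1(iii), $\sqrt{w^k}\le e\sqrt{\mu^i}$ for all $k\ge i$. By Lemma 4.4(i), $u$ changes sign in some step $k\to k+1$ of the block with $k\ge i$ and $V_{k+1}\ge V_i/100$. Lemma 2.1(iv) gives
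$$|u^{k+1}|\le11\sqrt{\mu^i}=11V_ie^{-Y_i}\le1100\,V_{k+1}/K^4 .$$
This contradicts Lemma 4.4(ii).

Put $E_r=1+\sum_{k_0\le i<k_r}\eta^i$ and $\Gamma=4\log b+600$. For $r\le R-1$ we have
$$y^{k_r}-Y_{k_r}\le\Gamma-\frac{E_r-1}4.\tag{4.10}$$
If $J=2$, this follows by summing Lemma 2.1(i), because $\rho(y^i)\ge0$ and $D_{k''}-D_{k'}\le3$. In the convex case it follows from Lemma 4.2 with $a=\log b$, because $\gamma\le1/J$ and $1+D_{k''}-D_{k'}\le3J$.

Let $r\le R-2$ and $T_r=k_{r+1}-k_r$. At the index $k_r$, the smaller of the variables $x$ and $s$ is at most $w^{k_r}/(12bV_{k_r})$. At $k_{r+1}$ the same variable is at least $12bV_{k_r}/10$. Let $\lambda_r$ be the logarithm of its growth factor. Domination and (4.10) give
$$\lambda_r\ge1+2\big(\log b+Y_{k_r}-y^{k_r}\big)\ge1+2\max\Big\{0,\frac{E_r-1}4-\Gamma\Big\}\ge\nu E_r,\qquad\nu=\frac1{4\Gamma+2}.$$
On the other hand, (2.4) and $\rho(y^i)\ge0$ give
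$$\lambda_r\le\sum_{k_r\le i<k_{r+1}}|\sigma^i|\le T_r .$$
Thus $\nu E_r\le T_r$. Using $\eta\ge\sigma^2/2$ and the Cauchy–Schwarz inequality, we also get $E_{r+1}\ge E_r+\nu^2E_r^2/(2T_r)$. Consequently,
$$\frac1{E_r}-\frac1{E_{r+1}}\ge\frac{\nu^2}{2T_r+\nu^2E_r}\ge\frac{\nu^2}{3T_r}.$$
Since $E_0=1$, summation yields $\sum_{r\le R-2}1/T_r\le3/\nu^2$. Another application of the Cauchy–Schwarz inequality gives
$$T\ge\sum_{r\le R-2}T_r\ge\frac{\nu^2}3(R-1)^2\ge c_0KJ^2 .\qquad\square$$

**Theorem 4.1.** *There are absolute constants $C,c>0$ such that the following statements hold under (4.4) for every $\varphi\in\mathcal A$.*

*(a) If $\varphi$ is order-preserving, then $N(\varphi)\ge cKL$.*

*(b) Let the kernel be convex. If $L\le1/\theta$, or if $\varphi$ is order-preserving, then*
$$N(\varphi)\ge cKL\min\{L,\,1/\theta,\,n\}.$$

*(c) If $\theta\ge C\log K/\sqrt K$, then $N(\varphi)\ge cK$ without any further assumption on $\varphi$.*

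*Proof.* In cases (a) and (b), all indices up to $k_*$ are $b$-dominated by Lemma 4.3. By (4.5), $D_k\le k\gamma/32$, so $Y_k\ge31D_k$. In particular, $Y_k\ge4\log K$ as soon as $D_k\ge L/6$.

From the first index with $D_k\ge L/6$ up to $k_*$, the sequence $D_k$ grows by at least $L/7$. For $2\le J\le\min\{L/21,\,n/(128b^2)\}$, this range contains at least $L/(42J)$ consecutive $J$-blocks. Whenever Lemma 4.5 applies to them, we get
$$N(\varphi)\ge c_0KLJ/42 .$$
The choice $J=2$ proves (a). Statement (b) follows by choosing
$$J=\max\Big\{2,\ \Big\lfloor\frac{\min\{L,1/\theta,n\}}{128b^2}\Big\rfloor\Big\}.$$

For (c), note that by (4.3) all indices with $D_k\le5$ are $b$-dominated. Let $k'$ be the first index with $D_{k'}\ge1$. By (4.5), $k'\ge\sqrt K/(14b)$. Hence every $k\ge k'$ with $D_k\le5$ satisfies
$$Y_k\ge\frac{C\log K}{28b}-5\ge4\log K .$$
So a $2$-block starts at $k'$, and Lemma 4.5 applies. $\square$

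### 4.4. Optimal complexity and a special case

Theorems 3.1 and 4.1 together answer the question of the introduction.

**Corollary 4.1.** *Assume (4.4) and $L\le\min\{1/\theta,n\}$. The minimum of $N(\varphi)$ over all $\varphi\in\mathcal A$ with convex kernel is $\Theta(KL^2)$. There is a function in $\mathcal A$ with non-convex kernel for which $N(\varphi)\le4KL+2$.*

**Corollary 4.2.** *Assume (4.4). The minimum of $N(\varphi)$ over the order-preserving functions is $\Theta(KL)$. If $\min\{L,1/\theta\}\le n$, then the minimum over the order-preserving functions with convex kernel is $\Theta(KL\min\{L,1/\theta\})$.*

Under (4.4), the condition $\min\{L,1/\theta\}\le n$ holds automatically for $\kappa\le n$.

Consider now the monotone case $\kappa=0$. Corollary 4.2 gives the second row of Table 1. For $\theta\le1/(150\sqrt n)$, apply [5, Lemma 3.6] to $\varphi(t)=\sqrt t$ with $c_1=2$, $c_3=1$ and $c_2=1/(25\theta\sqrt n)\ge6$. It gives $\mathcal O(L/\theta)$ iterations. Conversely, $D_k\le k\gamma$ shows that every $\varphi\in\mathcal A$ needs at least $L/(2\gamma)$ iterations for $M=I$ and $\mathbf q=\mathbf 0$. This proves the first row.

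**Example 4.1.** Let $\kappa=0$ and $L=\sqrt n/C$, with $n$ large. For $\theta=1/(150\sqrt n)$ the algorithm needs $\Theta(n)$ iterations with the best function. Now increase $\theta$ by a constant factor, to $C/\sqrt n$. Then $N(\varphi)=\Omega(n^2)$ for every $\varphi\in\mathcal A$ with convex kernel, while the function of Theorem 3.1(a) needs $\mathcal O(n^{3/2})$ iterations.

## 5. Conclusions

We studied the full-Newton step algorithm of Illés, Rigó and Török with a prescribed update parameter. For every $\theta\in[1/K,1)$ their class contains a function that gives $\mathcal O(KL)$ iterations. Under (4.4) this is optimal among order-preserving functions. If in addition $L\le\min\{1/\theta,n\}$, then requiring a convex kernel costs a factor of order $L$. The useful non-convexity lies in $(1,\infty)$, whereas the kernel of $t^2-t+\sqrt t$ fails to be convex only in $(0,1)$.

Several questions remain open. For arbitrary members of $\mathcal A$ we proved only the bound $\Omega(K)$ of Theorem 4.1(c), so a function that is not order-preserving might depend better on $L$. For growing $\kappa$, we did not determine the optimal complexity when $\theta$ lies between the orders $1/((1+\kappa)\sqrt n)$ and $1/\sqrt K$. The constants in our lower bounds are far from practical values, and it would be useful to know in which dimension the separation first appears. Finally, the lower bounds concern full steps, and they do not cover the implementation with step lengths used in [5].
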